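# Convergence and optimal rates of smoothed quantization in multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothed quantization replaces the Markov process underlying a multistage stochastic program with one that needs only $k$ collections of cuts per stage. Šmíd and Kozmík proved its convergence in nested distance, without a rate, for one-dimensional processes satisfying several regularity conditions. We prove convergence for every Markov process in $\mathbb R^p$ with finite first moments, provided that each cell's representative may be chosen freely in the cell, as is always the case for $p=1$. For Lipschitz kernels and a finite moment of order above one, the error is $O(k^{-1/p})$. This order is optimal whenever the law of some one-step conditional mean has an absolutely continuous part. We then let the smoothing distributions overlap and their weights depend on the exact state, keeping the number of cut collections. For sub-Gaussian processes whose noise has a nondegenerate Gaussian component, and for their exponentials, the error drops to $\exp(-ck^{1/p})$. For Gaussian and log-Gaussian autoregressions with nondegenerate noise, we find the best possible exponent, exactly in dimension one and within a factor of two in every dimension.

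## 1 Introduction

Multistage stochastic programs describe decisions that are revised as information arrives. Large instances are commonly solved by Stochastic Dual Dynamic Programming (SDDP, Pereira and Pinto 1991), which approximates the cost-to-go functions from below by cuts. Dependence between stages can be modelled by a finite Markov chain, with one collection of cuts for each state (Philpott et al. 2013; Löhndorf and Shapiro 2019). It is therefore important to know how accurately a process can be represented with a given number of such collections. A natural measure of accuracy is the nested distance (Pflug and Pichler 2012), which controls optimal values under suitable stability conditions (Pflug and Pichler 2014).

Most available answers concern discrete approximations. For Lipschitz dynamics in $\mathbb R^p$, quantization lattices with $k$ nodes per stage have errors of order $k^{-1/p}$ (Bally and Pagès 2003). Pflug and Pichler (2026) obtain the corresponding nested distance bounds for scenario trees and optimize their branching. Adapted empirical measures converge without any continuity of the kernels (Backhoff et al. 2022; Acciaio and Hou 2024). Approximation by hidden Markov models has been studied in operator norm by Kontoyiannis and Meyn (2017) and in Kullback–Leibler divergence by Janssens and McCrary (2023).

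Discrete approximations represent tails poorly, which matters to a risk-averse decision maker. For this reason Šmíd and Kozmík (2024), referred to below as ŠK, introduced smoothed quantization, in which each atom is spread over its cell according to the true marginal distribution. Their Theorem 2 gives a sequence of coverings along which the nested distance vanishes. It assumes $p=1$, Lipschitz dynamics, absolutely continuous marginals with tails $O(x^{-a})$, $a>1$, and the Lipschitz property of four functions depending on the covering. It gives no rate. They could not verify their conditions in higher dimension (Remark 4 there) or for multiplicative processes (Example 2 there), which include the price process in their application.

In this paper, we first remove all of these assumptions except finite first moments, choosing the representatives freely in their cells (Theorem 1). For Lipschitz kernels we also obtain convergence with the product-form representatives used by ŠK when $p>1$. With free representatives, Lipschitz kernels and a moment of order above one, we obtain the rate $k^{-1/p}$. Under a nondegeneracy condition, neither smoothed quantization nor any lattice can do better (Theorem 2).

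We then show that this barrier is not imposed by the number of cut collections. With overlapping components, the error is $\exp(-ck^{1/p})$ for sub-Gaussian processes with a nondegenerate Gaussian noise component, and for their exponentials (Theorem 3). For Gaussian and log-Gaussian autoregressions with nondegenerate noise, we determine the optimal exponent, exactly for $p=1$ and within a factor of two in general (Theorem 4).

Several of our tools are borrowed. The modulus of continuity in Section 3 is due to Eder (2019), and our grid is of the type used by Pierce (1970). Low-rank stochastic factorizations are familiar in dynamic programming (Barreto et al. 2016). Gauss–Hermite discretization of autoregressions goes back to Tauchen and Hussey (1991), and Karvonen and Särkkä (2019) combine this quadrature with the spectral expansion of Gaussian kernels. Exponential approximation of a single Gaussian mixture by finite ones was studied by Wu and Verdú (2010) and Ma et al. (2024). The latter derive lower bounds from the rank of moment matrices, and we use the same principle for pairs of consecutive stages.

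Section 2 recalls the decision problem and Section 3 the nested distance. Section 4 treats smoothed quantization and Section 5 its overlapping version. Section 6 applies the results to the price model of ŠK, and Section 7 concludes. Auxiliary results and two short proofs are in the Appendix.

## 2 Risk averse multistage problem

Let $\xi=(\xi_0,\dots,\xi_T)$, $T\ge2$, be a Markov process in $\mathbb R^p$ with deterministic $\xi_0$ and finite first moments. Write $\tilde\mu_t=\mathcal L(\xi_t)$ and $\mu_t(x)=\mu_t(\cdot|x)=\mathcal L(\xi_t|\xi_{t-1}=x)$. We fix Borel versions of these kernels with a finite first moment at every $x$.

As in ŠK, we have in mind the minimization of a nested risk measure of linear costs. The decisions $x_t$ are adapted and are linked to $x_{t-1}$ by linear constraints, and all stage-$t$ data are functions of $\xi_t$. The risk measure is a composition of conditional versions of the mean-CVaR mapping
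$$\sigma(z)=\inf_{u\in\mathbb R}\mathbb E\Big[(1-\lambda)z+\lambda u+\frac\lambda\alpha(z-u)_+\Big],\qquad 0\le\lambda\le1,\quad 0<\alpha<1 .$$

**Definition 1** A Markov process $\varsigma$ with $\varsigma_0=\xi_0$ has *rank at most $k$* if its kernels have the form
$$\nu_t(s)=\sum_{j=1}^k\phi_{t,j}(s)\,\omega_{t,j},\qquad 1\le t\le T, \tag{1}$$
where the weights $\phi_{t,j}\ge0$ are measurable and sum to one, and the components $\omega_{t,j}$ are probability distributions with finite first moments.

The rank bounds the number of cut collections required. Let $\varsigma$ replace $\xi$, and let $V_t(x,y)$ be the Bellman function at stage $t$, given $x_{t-1}=x$ and $\varsigma_t=y$. It is convex in $x$. Whenever the integrals exist, the cost-to-go given $\varsigma_{t-1}=s$ is
$$\inf_u\sum_{j=1}^k\phi_{t,j}(s)Q_{t,j}(x,u),$$
where
$$Q_{t,j}(x,u)=\lambda u+\int\Big[(1-\lambda)V_t(x,y)+\frac\lambda\alpha\big(V_t(x,y)-u\big)_+\Big]\omega_{t,j}(dy).$$
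Treat $u$ as an additional decision, as in Shapiro (2011). The $k$ functions $Q_{t,j}$ are convex and do not depend on $s$. Since the weights are nonnegative, cuts for these functions give valid lower bounds at every $s$.

## 3 Nested distance

Throughout, $\|\cdot\|$ is the $l_1$ norm, $\mathrm d$ is the corresponding Wasserstein distance of order one, and $\bar\xi_t=(\xi_1,\dots,\xi_t)$.

**Definition 2** A coupling of processes $\xi$ and $\varsigma$ is a *nested transportation* if, for each $t$, the conditional laws of $\xi_t$ and $\varsigma_t$ given $(\bar\xi_{t-1},\bar\varsigma_{t-1})$ are $\mathcal L(\xi_t|\bar\xi_{t-1})$ and $\mathcal L(\varsigma_t|\bar\varsigma_{t-1})$, respectively. The *nested distance* $\mathbf d(\xi,\varsigma)$ is the infimum of $\sum_{t=1}^T\mathbb E\|\xi_t-\varsigma_t\|$ over nested transportations.

We call the kernels *Lipschitz* if
$$\mathrm d(\mu_t(x),\mu_t(x'))\le K_t\|x-x'\|,\qquad x,x'\in\mathbb R^p,\quad 2\le t\le T. \tag{2}$$
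This follows from assumption (13) of ŠK, by their formula (16). For general kernels we use the nondecreasing function
$$m_t(\delta)=\sup\big\{\mathbb E\,\mathrm d(\mu_t(X),\mu_t(X')):\ \mathcal L(X)=\mathcal L(X')=\tilde\mu_{t-1},\ \mathbb E\|X-X'\|\le\delta\big\}.$$
Under (2), $m_t(\delta)\le K_t\delta$. The following fact is a case of Lemma 2.7 of Eder (2019).

**Proposition 1** *The function $m_t$ is finite and $m_t(\delta)\to0$ as $\delta\to0$.*

*Proof* See Appendix B.1. □

Let $\|\cdot\|_{\rm var}$ be the variation norm of a signed measure, and put $\|Z\|_\beta=(\mathbb E\|Z\|^\beta)^{1/\beta}$. The next estimate is a standard coupling bound; compare Eckstein and Pammer (2024).

**Proposition 2** *Let $\varsigma$ be Markov with $\varsigma_0=\xi_0$ and kernels $\nu_t$, and put*
$$\tau=\frac12\sum_{t=1}^T\mathbb E\|\mu_t(\xi_{t-1})-\nu_t(\xi_{t-1})\|_{\rm var}.$$
*Then, for any $\beta>1$,*
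$$\mathbf d(\xi,\varsigma)\le\tau^{1-1/\beta}\sum_{t=1}^T\big(\|\xi_t\|_\beta+\|\varsigma_t\|_\beta\big).$$

*Proof* See Appendix B.2. □

## 4 Smoothed quantization

A *covering* at stage $t$ is a finite Borel partition $(C_{t,i})_i$ of $\mathbb R^p$ with representatives $e_{t,i}\in C_{t,i}$. For $y\in C_{t,i}$, put $i_t(y)=i$ and $\epsilon_t(y)=e_{t,i}$, and let $\epsilon_0\equiv\xi_0$.

The cells form a *grid* if they are the products of intervals $[c,c')$ from partitions of the coordinate axes. ŠK work with *rectangular* coverings, which are grids whose representatives also form a Cartesian product. For $p=1$ the last requirement is void.

**Definition 3** Put $\omega_{t,i}=\tilde\mu_t(\cdot\,|\,C_{t,i})$, or $\omega_{t,i}=\delta_{e_{t,i}}$ if $\tilde\mu_t(C_{t,i})=0$. The *smoothed quantization* of $\xi$ is the Markov process $\varsigma$ with $\varsigma_0=\xi_0$ and kernels
$$\nu_t(s)=\sum_i\mu_t\big(C_{t,i}\,|\,\epsilon_{t-1}(s)\big)\,\omega_{t,i}.$$

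This is the process of ŠK, Proposition 3(ii). Our convention for null cells only ensures that $\nu_t(s)$ is always a probability. With at most $k$ cells per stage, $\varsigma$ has rank at most $k$.

We measure the fineness of a partition by
$$h_t=\sum_i\tilde\mu_t(C_{t,i})\iint\|y-y'\|\,\omega_{t,i}(dy)\,\omega_{t,i}(dy').$$
One grid will serve for all processes and stages. For $q>1$, let
$$g_q(x)=\operatorname{sgn}(x)\big(1-(1+|x|)^{1-q}\big),$$
an increasing bijection of $\mathbb R$ onto $(-1,1)$. Let $\mathcal G_{n,q}$ be the grid of $n^p$ cells with frontiers $g_q^{-1}(2j/n-1)$, $1\le j<n$, on each axis.

**Theorem 1** *Let $\xi$ be any Markov process in $\mathbb R^p$ with deterministic $\xi_0$ and finite first moments.*

(i) *For any partitions, there are representatives such that*
$$\mathbf d(\xi,\varsigma)\le\sum_{t=1}^T(a_t+h_t),\qquad a_1=0,\quad a_t=m_t(a_{t-1}+h_{t-1}). \tag{3}$$

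(ii) *Let $q>1$, and let $\varsigma^n$ be defined by $\mathcal G_{n,q}$ at every stage and by representatives from* (i). *Then $\mathbf d(\xi,\varsigma^n)\to0$.*

(iii) *If, moreover,* (2) *holds and $\mathbb E\|\xi_t\|^q<\infty$ for all $t$, then, with $k=n^p$,*
$$\mathbf d(\xi,\varsigma^n)\le\frac{4}{(q-1)\,k^{1/p}}\sum_{s=1}^T\Big(\sum_{t=s}^T\prod_{l=s+1}^tK_l\Big)\sum_{j=1}^p\mathbb E(1+|\xi_s^j|)^q. \tag{4}$$

(iv) *If* (2) *holds, then $\mathbf d(\xi,\varsigma)$ can be made arbitrarily small by rectangular coverings.*

*Proof* For fixed coverings, we construct a coupling stage by stage, starting from $\varepsilon_0=\varsigma_0=\xi_0$. Given the past, draw $(\xi_t,Y_t)$ from a $\mathrm d$-optimal coupling of $\mu_t(\xi_{t-1})$ and $\mu_t(\varepsilon_{t-1})$. This coupling can be selected measurably in $(\xi_{t-1},\varepsilon_{t-1})$ (Villani 2009, Corollary 5.22). Then put $\varepsilon_t=\epsilon_t(Y_t)$ and draw $\varsigma_t$ from $\omega_{t,i_t(Y_t)}$.

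As $\varepsilon_{t-1}=\epsilon_{t-1}(\varsigma_{t-1})$, the conditional laws of $\xi_t$ and $\varsigma_t$ given the whole past are $\mu_t(\xi_{t-1})$ and $\nu_t(\varsigma_{t-1})$. Hence we have a nested transportation. Writing $A_t=\mathbb E\|\xi_t-Y_t\|$, we have
$$A_1=0,\qquad A_t=\mathbb E\,\mathrm d\big(\mu_t(\xi_{t-1}),\mu_t(\varepsilon_{t-1})\big). \tag{5}$$

(i) Draw the representatives of all non-null cells independently, $e_{t,i}$ from $\omega_{t,i}$, and fix the others arbitrarily. Then run the construction. In this part, laws and expectations include the randomness of the representatives, and (5) remains valid.

We claim that $Y_t$ and $\varepsilon_t$ have law $\tilde\mu_t$ for each $t$. If $\varepsilon_{t-1}$ has law $\tilde\mu_{t-1}$, as it does for $t=1$, then $Y_t$ has law $\int\mu_t(x)\tilde\mu_{t-1}(dx)=\tilde\mu_t$. In particular, null cells are almost surely not visited. Further, $Y_t$ is independent of the representatives of stage $t$. Given $Y_t$, each of $\varepsilon_t$ and $\varsigma_t$ therefore has law $\omega_{t,i_t(Y_t)}$, so
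$$\mathcal L(Y_t,\varepsilon_t)=\mathcal L(Y_t,\varsigma_t)=\sum_i\tilde\mu_t(C_{t,i})\,\omega_{t,i}\otimes\omega_{t,i}.$$
This proves the claim and shows that $\mathbb E\|Y_t-\varepsilon_t\|=\mathbb E\|Y_t-\varsigma_t\|=h_t$.

Thus $\xi_{t-1}$ and $\varepsilon_{t-1}$ both have law $\tilde\mu_{t-1}$, and their mean distance is at most $A_{t-1}+h_{t-1}$. By (5), $A_t\le m_t(A_{t-1}+h_{t-1})$, so $A_t\le a_t$ by induction. Consequently,
$$\sum_t\mathbb E\|\xi_t-\varsigma_t\|\le\sum_t(a_t+h_t).$$
The left-hand side is the average, over the representatives, of the cost of a nested transportation. Some choice of representatives attains at most this average.

(ii) Let $\pi(x)$ be the point closest to the origin in the closure of the cell containing $x$. Its coordinate $\pi^j(x)$ lies between $0$ and $x^j$, and $|g_q(x^j)-g_q(\pi^j(x))|\le2/n$. Since $g_q'(y)=(q-1)(1+|y|)^{-q}$, we get
$$|x^j-\pi^j(x)|\le\min\Big\{|x^j|,\ \frac{2(1+|x^j|)^q}{(q-1)n}\Big\}. \tag{6}$$
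As $\pi$ is constant on cells, $h_t\le2\,\mathbb E\|\xi_t-\pi(\xi_t)\|$. This tends to zero by (6) and dominated convergence. By Proposition 1 and induction, each $a_t$ tends to zero too.

(iii) Under (2), $a_t+h_t\le K_t(a_{t-1}+h_{t-1})+h_t$, so
$$a_t+h_t\le\sum_{s\le t}h_s\prod_{l=s+1}^tK_l.$$
Insert this in (3) and bound $h_s$ by (6).

(iv) Return to nonrandom representatives, and put
$$G_t(y)=\|y-\epsilon_t(y)\|+\int\|y'-\epsilon_t(y)\|\,\omega_{t,i_t(y)}(dy'),\qquad B_t=A_t+\mathbb EG_t(Y_t).$$
Both $\mathbb E\|\xi_t-\varsigma_t\|$ and $\mathbb E\|\xi_t-\varepsilon_t\|$ are at most $B_t$. By (2) and (5), $A_{t+1}\le K_{t+1}B_t$. We show by induction on $t$ that rectangular coverings at stages $1,\dots,t$ can make $B_1+\dots+B_t$ smaller than any $\delta>0$.

First choose the covering at stage $t$. On each axis take frontiers that are not atoms of the corresponding marginal, are at most $\eta$ apart, and extend beyond $\pm R$. Put the two outer representatives within $\eta$ of the extreme frontiers. For small $\eta$ and large $R$,
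$$\mathbb EG_t(\xi_t)=2\,\mathbb E\|\xi_t-\epsilon_t(\xi_t)\|<\delta/2 .$$
For $t=1$ this suffices, as $Y_1=\xi_1$. For $t>1$, keep this covering fixed and vary the earlier ones so that $B_1+\dots+B_{t-1}\to0$. Then $A_t\to0$, so $\mathrm d(\mathcal L(Y_t),\tilde\mu_t)\to0$. The function $G_t$ has at most linear growth and is continuous outside a $\tilde\mu_t$-null set. Hence $\mathbb EG_t(Y_t)\to\mathbb EG_t(\xi_t)$, which completes the induction. □

**Remark 1** For $p=1$, part (ii) is Theorem 2 of ŠK with every regularity assumption deleted. Their Lipschitz dynamics and tail condition alone give the rate $1/k$, by (iii) with $1<q<a$. Part (iv) is the multidimensional statement discussed in their Remark 4. The proof of (i) is also a recipe: by Markov's inequality, sampled representatives satisfy (3) up to a factor of two with probability at least one half.

The next Theorem applies to every smoothed quantization with at most $k$ cells per stage, and to every lattice with at most $k$ nodes per stage.

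**Theorem 2** *Let $\varsigma$ be a process with finite first moments and let $S\subseteq\{1,\dots,T-1\}$. For each $t\in S$, assume that $\mathbb E(\varsigma_{t+1}|\bar\varsigma_t)$ takes at most $k$ values, and that the law of $\mathbb E(\xi_{t+1}|\xi_t)$ dominates a measure of mass $\theta_t>0$ with Lebesgue density at most $H_t$. Then*
$$\mathbf d(\xi,\varsigma)\ge\sum_{t\in S}\frac{\theta_t}4\Big(\frac{\theta_t}{2H_tk}\Big)^{1/p}.$$

*Proof* For any nested transportation, conditioning on $(\bar\xi_t,\bar\varsigma_t)$ and applying Jensen's inequality gives
$$\mathbb E\|\xi_{t+1}-\varsigma_{t+1}\|\ge\mathbb E\big\|\mathbb E(\xi_{t+1}|\xi_t)-\mathbb E(\varsigma_{t+1}|\bar\varsigma_t)\big\|.$$
Put $R=\frac12(\theta_t/(2H_tk))^{1/p}$. The balls of radius $R$ around the possible values of $\mathbb E(\varsigma_{t+1}|\bar\varsigma_t)$ have total volume at most $k(2R)^p=\theta_t/(2H_t)$. So $\mathbb E(\xi_{t+1}|\xi_t)$ lies outside them with probability at least $\theta_t/2$, and the right-hand side is at least $R\theta_t/2$. Sum over $t\in S$. □

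Suitable $\theta_t$ and $H_t$ exist whenever the law in question has a nonzero absolutely continuous part.

**Example 1** Let $\xi_t=b+D\xi_{t-1}+U_t$, where $D$ is invertible with $\|D\|<1$, and the $U_t$ are i.i.d. with a bounded density and a finite moment of order $q>1$. Then (2) holds with $K_t=\|D\|$, and the $q$-th moments of $\xi_t$ are bounded in $t$. The densities of $b+D\xi_t$, $t\ge1$, are uniformly bounded. By Theorems 1 and 2, the best smoothed quantization with at most $k$ cells per stage has error between $cTk^{-1/p}$ and $CTk^{-1/p}$, with $c,C>0$ independent of $T$ and $k$. By contrast, the weights in Theorem 1 of ŠK grow exponentially with $T$.

**Example 2** Let $p=1$ and $\xi_t=U_t\xi_{t-1}$, with independent $U_t$ having finite moments of order $q>1$. Then (2) holds with $K_t=\mathbb E|U_t|$, and (4) gives an error $O(1/k)$. This settles Example 2 of ŠK under this moment condition. Theorem 1(ii) gives convergence even when the $U_t$ are only integrable.

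## 5 Approximation by overlapping components

Theorem 2 rests on the kernel $\nu_t(s)$ taking only finitely many values. The representation of the cost-to-go in Section 2 does not need this. We now allow all processes of the form (1), and put
$$\mathbf d_k(\xi)=\inf\{\mathbf d(\xi,\varsigma):\ \varsigma\text{ has rank at most }k\}.$$
In this Section, $\xi_t=\Phi(X_t)$, where $X$ is a Markov process in $\mathbb R^p$ with deterministic $X_0$, and $\Phi$ acts on each coordinate either as the identity or as the exponential function. Constants may depend on the process, including its horizon.

Both of our constructions split a transition into two halves and discretize the intermediate state. The first half supplies the weights, and the second supplies the smoothing distributions.

**Theorem 3** *Assume that $\mathbb E\exp(a\|X_t\|^2)<\infty$ for some $a>0$ and all $t$. Assume also that, for some $v>0$ and all $t\ge2$, we have $X_t=\zeta_t+N_t$, where $N_t\sim N(0,2vI)$ is independent of $(X_{t-1},\zeta_t)$. Then there is $c>0$ such that*
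$$\mathbf d_k(\xi)\le\exp(-ck^{1/p})$$
*for all sufficiently large $k$.*

Any nondegenerate Gaussian noise contains such an $N_t$ as an independent summand. The Theorem thus covers $X_t=F_t(X_{t-1})+U_t$ with independent nondegenerate Gaussian $U_t$ and arbitrary Borel $F_t$ of at most linear growth.

*Proof* Let $\varphi_v$ be the density of $N(0,vI)$. For $n\in\mathbb N$, put $h=n^{-1/2}$. For $z\in h\mathbb Z^p$, define
$$u_z(x)=h^p\,\mathbb E\big[\varphi_v(z-\zeta_t)\,\big|\,X_{t-1}=x\big],\qquad\chi_z=N(z,vI).$$
We use the identity
$$\varphi_v(z-w)\,\varphi_v(y-z)=\varphi_{2v}(y-w)\,\varphi_{v/2}\big(z-\tfrac{w+y}2\big)$$
and the Poisson summation formula, as in the discrete Gaussian estimates of Regev (2009). The latter gives, uniformly in $w'\in\mathbb R^p$,
$$\Big|h^p\sum_{z\in h\mathbb Z^p}\varphi_{v/2}(z-w')-1\Big|\le\sum_{l\in\mathbb Z^p\setminus\{0\}}e^{-\pi^2vn\,l'l}=O(e^{-\pi^2vn}).$$
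The conditional density of $X_t$ at $y$ is $\mathbb E[\varphi_{2v}(y-\zeta_t)|X_{t-1}]$. Therefore
$$\Big\|\mathcal L(X_t|X_{t-1})-\sum_{z\in h\mathbb Z^p}u_z(X_{t-1})\chi_z\Big\|_{\rm var}=O(e^{-\pi^2vn}).$$

Now retain only the $(2n+1)^p$ nodes in $[-\sqrt n,\sqrt n]^p$. By Jensen's inequality, $\mathbb Ee^{a\|\zeta_t\|^2}\le\mathbb Ee^{a\|X_t\|^2}<\infty$. Distinguishing whether or not $\|\zeta_t\|\le\|z\|/2$, we obtain
$$\mathbb Eu_z(X_{t-1})\le Ch^pe^{-c_1\|z\|^2}$$
for some $C,c_1>0$. The sums $h^p\sum_ze^{-c_1\|z\|^2/2}$ are bounded in $n$, so the omitted nodes have expected total mass $O(e^{-c_1n/2})$.

Lemma 1 in the Appendix now applies with $L=n\min\{\pi^2v,c_1/2\}$. Take the largest $n$ with $(2n+1)^p\le k$. □

For linear dynamics we can say much more. Let
$$X_t=b_t+D_tX_{t-1}+U_t,\qquad1\le t\le T, \tag{7}$$
with deterministic $b_t,D_t$ and independent Gaussian $U_t$ having positive definite covariance matrices. For $t\ge2$, the pair $(X_{t-1},X_t)$ has $r_t=\operatorname{rank}D_t$ nonzero canonical correlations $\kappa_{t,j}\in(0,1)$. Put $r=\max_{t\ge2}r_t$. If $r=0$, then $\xi$ has rank one, so assume $r\ge1$. Define
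$$\ell_{t,j}=\operatorname{arcosh}\frac1{\kappa_{t,j}},\qquad\Gamma=\min_{t\ge2:\ r_t=r}\Big(r!\prod_{j=1}^r\ell_{t,j}\Big)^{1/r},\qquad\gamma_r=\max\Big\{\frac12,\ (r!)^{-1/r}\Big\}.$$

**Theorem 4** *Under* (7),
$$\gamma_r\Gamma\le\liminf_{k\to\infty}\frac{-\log\mathbf d_k(\xi)}{k^{1/r}}\le\limsup_{k\to\infty}\frac{-\log\mathbf d_k(\xi)}{k^{1/r}}\le\Gamma. \tag{8}$$
*In particular, if $r=1$, and hence whenever $p=1$, then*
$$\lim_{k\to\infty}\mathbf d_k(\xi)^{1/k}=\frac{\kappa}{1+\sqrt{1-\kappa^2}},$$
*where $\kappa$ is the largest of the $\kappa_{t,1}$. The last inequality in* (8) *remains true if $\mathbf d$ is replaced by the ordinary Wasserstein distance, and $\varsigma$ ranges over all processes for which each $\mathcal L(\varsigma_{t-1},\varsigma_t)$ is a mixture of $k$ product measures.*

The last class contains every process of rank at most $k$, and every hidden Markov model with $k$ states and conditionally independent observations.

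*Proof* We use the Hermite functions $\Psi_a$ and the Mehler kernel $M_\ell$ from Appendix A. Fix $t\ge2$ with $r_t\ge1$ and put $\ell=(\ell_{t,j})_j$. Passing to canonical variables and rescaling them, we find invertible affine images $(x,x^\circ)$ of $X_{t-1}$ and $(y,y^\circ)$ of $X_t$, with $x,y\in\mathbb R^{r_t}$, whose joint density is
$$c_0\,M_\ell(x,y)\,\varphi(x^\circ)\,\varphi(y^\circ). \tag{9}$$
Here $c_0>0$, and $\varphi$ is the standard normal density on $\mathbb R^{p-r_t}$. This is possible because, by (11), the $j$-th factor of $M_\ell$ is proportional to a bivariate normal density with correlation $1/\cosh\ell_{t,j}=\kappa_{t,j}$.

*First inequality.* Fix $\eta\in(0,1)$ and put $L=(1-\eta)\gamma_r\Gamma k^{1/r}$. Replace $M_\ell$ in (9) by the sum provided by Lemma 2. If $r_t=r$, this sum has at most $(1+o(1))(1-\eta)^rk$ terms. If $r_t<r$, it has $O(L^{r_t})=o(k)$ terms. In both cases there are at most $k$ terms for large $k$.

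By (11), each term is the product of a nonnegative function of $X_{t-1}$ and a Gaussian density in $X_t$, with fixed covariance and a mean of size $O(\sqrt L)$. After division by the density of $X_{t-1}$, the $L^1$ estimate of Lemma 2 becomes hypothesis (10) of Lemma 1. At stages with $r_t=0$, the kernel is a single Gaussian distribution and (10) is trivial. Hence $\mathbf d_k(\xi)\le e^{-L+o(L)}$. Let $\eta\to0$.

*Last inequality.* Take $t$ attaining the minimum in the definition of $\Gamma$, and put
$$L=\Gamma(k+1)^{1/r},\qquad J=\{a\in\mathbb N_0^r:\ \ell'a\le L\}.$$
The cubes $a+[0,1)^r$, $a\in J$, cover the simplex $\{w\ge0:\ell'w\le L\}$, whose volume is $k+1$. Thus $k+1\le|J|=O(L^r)$.

For $a\in J$, regard $\Psi_a(x)$ as a function $F_a$ of $X_{t-1}$, and $\Psi_a(y)$ as a function $G_a$ of $X_t$. By (12), these functions are bounded by one and have Lipschitz constants $O(\sqrt L)$. By (9) and orthonormality,
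$$E_{ab}:=\mathbb E\big[F_a(X_{t-1})G_b(X_t)\big]=c_0e^{-\ell'a}\delta_{ab},\qquad a,b\in J.$$

Let $\mathcal L(\varsigma_{t-1},\varsigma_t)$ be a mixture of $k$ product measures. Put $Z_s=\Phi^{-1}(\varsigma_s)$ coordinatewise, where the logarithm of a nonpositive number is taken to be zero. The matrix
$$\hat E_{ab}=\mathbb E\big[F_a(Z_{t-1})G_b(Z_t)\big]$$
has rank at most $k<|J|$. Applying $E-\hat E$ to a vector in the null space of $\hat E$ shows that its spectral norm is at least $c_0e^{-L}$. Some entry is therefore at least $c_0e^{-L}/|J|$ in absolute value. Hence, for every coupling of $\xi$ and $\varsigma$,
$$\frac{c_0e^{-L}}{|J|}\le O(\sqrt L)\sum_{s=t-1}^t\sum_{j=1}^p\mathbb E\min\{1,|X_s^j-Z_s^j|\}.$$

For any $R\ge0$,
$$\min\{1,|X_s^j-Z_s^j|\}\le\mathbf 1\{X_s^j<-R\}+2e^R|\xi_s^j-\varsigma_s^j|.$$
This is clear for identity coordinates. For exponential coordinates it follows from $|e^w-1|\ge\frac12\min\{1,|w|\}$ when $\varsigma_s^j>0$, and from $|\xi_s^j-\varsigma_s^j|\ge e^{X_s^j}$ otherwise.

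Take $R=L^{2/3}$. Since $X_s^j$ is Gaussian, $\mathbb P[X_s^j<-R]\le e^{-cL^{4/3}}$ for some $c>0$ and large $L$, which is negligible compared with $e^{-L}/(|J|\sqrt L)$. We conclude that
$$\sum_{s=t-1}^t\mathbb E\|\xi_s-\varsigma_s\|\ge e^{-L-O(L^{2/3})},$$
uniformly in $\varsigma$ and in the coupling. This proves the last inequality in its stronger form.

Finally, $\gamma_1=1$ and $\exp(-\operatorname{arcosh}(1/\kappa))=\kappa/(1+\sqrt{1-\kappa^2})$, which gives the limit for $r=1$. □

## 6 Application

In the production and emission trading problem of ŠK, the allowance price is
$$P_t=P_{t-1}\exp\{-v^2/2+vN_t\},\qquad P_0>0,\quad v>0,$$
with i.i.d. standard normal $N_t$. A careless approximation of $P$ can create arbitrage and make the problem unbounded. By their Proposition 7 and Remark 8, this does not happen if the approximating Markov price is a nonnegative supermartingale and the discount factor is at most one. The next result shows that this requirement does not affect the optimal exponent.

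**Corollary 1** *For the process $P$ and a fixed horizon $T\ge2$, the following hold.*

(i) *The least nested distance attained by smoothed quantization with at most $k$ cells per stage lies between two positive multiples of $1/k$.*

(ii) *The least nested distance attained with rank at most $k$ is*
$$\mathbf d_k(P)=\Big(\frac{\sqrt{T-1}}{\sqrt T+1}\Big)^{k+o(k)}.$$

(iii) *The rate in* (ii) *is attained by nonnegative supermartingales of rank at most $k$.*

*Proof* Part (i) follows from Example 2 and Theorem 2, because $\mathbb E(P_2|P_1)=P_1$ has a density. Part (ii) follows from Theorem 4, because the correlation of $\log P_{t-1}$ and $\log P_t$ is $\sqrt{(t-1)/t}$.

For (iii), take the kernels $\nu_t$ constructed in the proof of Theorem 4, with $k-1$ in place of $k$. Lemma 1 gives $\nu_1=\mu_1$ and $\tau\le e^{-L+o(L)}$. For $t\ge2$, the components are log-normal, with fixed variance and a mean of size $O(\sqrt L)$ on the logarithmic scale. Hence, for each $\beta>1$ and uniformly in $s$,
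$$\bar m_t(s):=\int y\,\nu_t(dy|s)\ge e^{-O(\sqrt L)},\qquad\int y^\beta\nu_t(dy|s)\le e^{O(\sqrt L)}.$$
For $t\ge2$, put
$$\vartheta_t(s)=\min\{1,\,s_+/\bar m_t(s)\},\qquad\nu_t^*(s)=\vartheta_t(s)\nu_t(s)+(1-\vartheta_t(s))\delta_0,$$
and let $\nu_1^*=\mu_1$. These kernels define a nonnegative supermartingale of rank at most $k$.

For $s>0$ we have $1-\vartheta_t(s)\le e^{O(\sqrt L)}|\bar m_t(s)-s|$, and $s$ is the mean of $\mu_t(s)$. By Hölder's inequality,
$$\mathbb E|\bar m_t(P_{t-1})-P_{t-1}|\le\mathbb E\int y\,|\nu_t-\mu_t|(dy|P_{t-1})\le\tau^{1-1/\beta}e^{O(\sqrt L)}.$$
As $\beta$ is arbitrary, $\mathbb E[1-\vartheta_t(P_{t-1})]\le e^{-L+o(L)}$. The quantity $\tau$ computed with $\nu^*$ is thus still at most $e^{-L+o(L)}$, and the moment bounds are preserved. Proposition 2 with arbitrarily large $\beta$ bounds the nested distance by $e^{-L+o(L)}$. Letting $\eta\to0$ along a diagonal sequence finishes the proof. □

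For the horizon $T=2$ used by ŠK, the error of order $1/k$ is replaced by $(\sqrt2-1)^{k+o(k)}$.

## 7 Conclusions

With suitably chosen representatives, smoothed quantization converges for every integrable Markov process. For nondegenerate Lipschitz models with a moment of order above one, its exact order is $k^{-1/p}$. For Gaussian and log-Gaussian autoregressions with nondegenerate noise, overlapping components give an error exponentially small in $k^{1/r}$ with the same number of cut collections.

Some questions remain. For $p>1$, our rate uses freely chosen representatives; for product-form representatives we have proved only convergence. For $r>1$, the two constants in (8) differ by a factor of at most two, and we do not know the exact one. Finally, our estimates concern the nested distance. Passing to optimal values requires stability conditions on the decision problem. Overlapping components also place all $k$ cut collections in each stage subproblem, and we have not studied the effect on running time.

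## A Auxiliary results

**Lemma 1** *Let $\xi=\Phi(X)$ be as in Section 5, with finite moments of all orders. Let $L\to\infty$. Suppose that, for each $2\le t\le T$, there are at most $k=k(L)$ measurable functions $u_{t,j}\ge0$ and Gaussian distributions $\chi_{t,j}$ such that*
$$\mathbb E\Big\|\mathcal L(X_t|X_{t-1})-\sum_ju_{t,j}(X_{t-1})\chi_{t,j}\Big\|_{\rm var}\le e^{-L+o(L)}. \tag{10}$$
*Suppose that the covariance matrix of $\chi_{t,j}$ depends only on $t$, and that its mean is $O(\sqrt L)$ uniformly in $j$. Then there is a process $\varsigma$ of rank at most $k$, with $\nu_1=\mu_1$ and with components $\chi_{t,j}\circ\Phi^{-1}$ for $t\ge2$, for which both $\tau$ and $\mathbf d(\xi,\varsigma)$ are at most $e^{-L+o(L)}$.*

*Proof* Put $\phi_{t,j}(\Phi(x))=u_{t,j}(x)/\sum_iu_{t,i}(x)$. Use equal weights where the denominator vanishes and outside the range of $\Phi$.

Normalization changes the mixture in (10) by $|1-\sum_iu_{t,i}(x)|$ in variation norm. This is at most the distance of that mixture from the probability measure $\mathcal L(X_t|X_{t-1}=x)$. So the error in (10) at most doubles. Taking images under $\Phi$ does not increase it, and hence $\tau\le e^{-L+o(L)}$.

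For fixed $\beta>1$ and $t\ge2$,
$$\mathbb E\|\varsigma_t\|^\beta\le\max_j\int\|\Phi\|^\beta\,d\chi_{t,j}\le e^{O(\sqrt L)}.$$
Proposition 2 gives $\limsup L^{-1}\log\mathbf d(\xi,\varsigma)\le-(1-1/\beta)$. Let $\beta\to\infty$. □

Let $\psi_n$ be the Hermite functions: the orthonormal system in $L^2(\mathbb R)$ in which $\psi_n(x)$ is $e^{-x^2/2}$ times a polynomial of degree $n$. Mehler's formula (see Szegő 1975) states that, for $\ell>0$,
$$\sum_{n\ge0}e^{-\ell n}\psi_n(x)\psi_n(y)=\frac1{\sqrt{\pi(1-e^{-2\ell})}}\exp\Big\{-\frac{(x^2+y^2)\cosh\ell-2xy}{2\sinh\ell}\Big\}. \tag{11}$$
We also need the bounds
$$|\psi_n|\le1,\qquad|\psi_n'|\le\sqrt{2n+2},\qquad\|\psi_n\|_{L^1}\le\sqrt{\pi(n+3/2)}. \tag{12}$$
The first follows from $|\psi_n|\le\pi^{-1/4}$ (Indritz 1961). The second follows from $\psi_n'=\sqrt{n/2}\,\psi_{n-1}-\sqrt{(n+1)/2}\,\psi_{n+1}$. The third follows from the Cauchy–Schwarz inequality and $\int(1+x^2)\psi_n^2\,dx=n+3/2$.

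For $a\in\mathbb N_0^r$ and $\ell\in(0,\infty)^r$, put
$$\Psi_a(x)=\prod_{j=1}^r\psi_{a_j}(x^j),\qquad M_\ell(x,y)=\sum_ae^{-\ell'a}\Psi_a(x)\Psi_a(y).$$
Thus $M_\ell$ is a product of $r$ kernels (11).

**Lemma 2** *Fix $\ell\in(0,\infty)^r$ and let $L\to\infty$. There are nodes $z_i\in\mathbb R^r$ of size $O(\sqrt L)$ and weights $W_i>0$, at most*
$$(1+o(1))\,\frac{L^r}{\gamma_r^r\,r!\prod_j\ell_j}$$
*in number, such that*
$$\iint\Big|M_\ell(x,y)-\sum_iW_iM_{\ell/2}(x,z_i)M_{\ell/2}(z_i,y)\Big|\,dx\,dy\le e^{-L+o(L)}.$$

*Proof* Consider the $n$-point Gauss–Hermite rule, with nodes $z_i$ and weights $w_i>0$. It integrates polynomials of degree below $2n$ exactly against $e^{-z^2}$. For any polynomial, the integral minus the quadrature sum is a positive multiple of the $2n$-th derivative at some point (Davis and Rabinowitz 1984). The nodes are the eigenvalues of a Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt{l/2}$, $1\le l<n$, so $z_i^2\le2n$.

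By the error formula, the rule does not overestimate the integral of any even power. Summing the power series, the same holds for $e^{(1-1/n)z^2}$. Hence the weights $W_i=w_ie^{z_i^2}$ satisfy
$$\sum_iW_i\le e^2\sum_iw_ie^{(1-1/n)z_i^2}\le e^2\int e^{-z^2/n}dz=e^2\sqrt{\pi n}.$$

Take the product of these rules with $n_j=\lceil L/\ell_j\rceil$. It has $(1+o(1))L^r/\prod_j\ell_j$ nodes of size $O(\sqrt L)$ and total weight $O(L^{r/2})$. It reproduces the Lebesgue integral of $z^ce^{-z'z}$ for every multi-index $c$ with $\ell'c<2L$.

There are $(1+o(1))(2L)^r/(r!\prod_j\ell_j)$ such multi-indices. By Carathéodory's theorem, used as in Tchakaloff (1957), a subset of the nodes with at most one more element than this carries positive weights that reproduce the same integrals and the same total weight. Choose the smaller of the two rules. Since $\min\{1,2^r/r!\}=1/(\gamma_r^r\,r!)$, it has the stated size.

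Put $S_{ab}=\sum_iW_i\Psi_a(z_i)\Psi_b(z_i)$. Exactness gives $S_{ab}=\delta_{ab}$ whenever $\ell'(a+b)<2L$. By (12), $|S_{ab}|=O(L^{r/2})$ uniformly in $a,b$. Expanding both factors $M_{\ell/2}$, the difference to be estimated equals
$$\sum_{\ell'(a+b)\ge2L}e^{-\ell'(a+b)/2}\,(\delta_{ab}-S_{ab})\,\Psi_a(x)\Psi_b(y).$$
For any $\eta\in(0,1)$, its $L^1$ norm is at most
$$O(L^{r/2})\,e^{-(1-\eta)L}\Big(\sum_ae^{-\eta\ell'a/2}\|\Psi_a\|_{L^1}\Big)^2 .$$
The series converges by (12), and $\eta$ is arbitrary. □

## B Proofs

### B.1 Proof of Proposition 1

The function $w(x)=\int\|y\|\mu_t(dy|x)$ is $\tilde\mu_{t-1}$-integrable, and $\mathrm d(\mu_t(x),\mu_t(x'))\le w(x)+w(x')$. So $m_t$ is finite.

The map $x\mapsto\mu_t(x)$ is Borel with values in the Wasserstein space, which is Polish. Fix $\eta>0$. By Lusin's theorem, it is uniformly continuous on a compact set $H$ with $\tilde\mu_{t-1}(H)\ge1-\eta$. Choose $R>0$ such that $\mathrm d(\mu_t(x),\mu_t(x'))\le\eta$ for $x,x'\in H$ with $\|x-x'\|\le R$.

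Let $X,X'$ be as in the definition of $m_t(\delta)$, with $\delta\le\eta R$. The event $B$ that $X\notin H$, $X'\notin H$ or $\|X-X'\|>R$ has probability at most $3\eta$, and
$$\mathbb E\,\mathrm d(\mu_t(X),\mu_t(X'))\le\eta+\mathbb E\big[(w(X)+w(X'))\mathbf 1_B\big].$$
Since $w(X)$ and $w(X')$ have a fixed integrable law, the right-hand side tends to zero with $\eta$, uniformly in the pair. □

### B.2 Proof of Proposition 2

At each stage, use a maximal coupling of $\mu_t(\xi_{t-1})$ and $\nu_t(\varsigma_{t-1})$. This gives a nested transportation. The probability that the processes first differ at stage $t$ is at most $\frac12\mathbb E\|\mu_t(\xi_{t-1})-\nu_t(\xi_{t-1})\|_{\rm var}$. Hence the event $B$ that they ever differ has probability at most $\tau$. Apply Hölder's inequality to
$$\sum_t\mathbb E\|\xi_t-\varsigma_t\|\le\sum_t\mathbb E\big[(\|\xi_t\|+\|\varsigma_t\|)\mathbf 1_B\big].\qquad\square$$

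## References

Acciaio B, Hou S (2024) Convergence of adapted empirical measures on $\mathbb R^d$. Ann Appl Probab 34:4799–4835

Backhoff J, Bartl D, Beiglböck M, Wiesel J (2022) Estimating processes in adapted Wasserstein distance. Ann Appl Probab 32:529–550

Bally V, Pagès G (2003) A quantization algorithm for solving multidimensional discrete-time optimal stopping problems. Bernoulli 9:1003–1049

Barreto AMS, Precup D, Pineau J (2016) Practical kernel-based reinforcement learning. J Mach Learn Res 17

Davis PJ, Rabinowitz P (1984) Methods of numerical integration, 2nd edn. Academic Press, Orlando

Eckstein S, Pammer G (2024) Computational methods for adapted optimal transport. Ann Appl Probab 34:675–713

Eder M (2019) Compactness in adapted weak topologies. arXiv:1905.00856

Indritz J (1961) An inequality for Hermite polynomials. Proc Am Math Soc 12:981–983

Janssens EF, McCrary S (2023) Finite-state Markov-chain approximations: a hidden Markov approach. Finance and Economics Discussion Series 2023-040, Federal Reserve Board

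Karvonen T, Särkkä S (2019) Gaussian kernel quadrature at scaled Gauss–Hermite nodes. BIT Numer Math 59:877–902

Kontoyiannis I, Meyn SP (2017) Approximating a diffusion by a finite-state hidden Markov model. Stoch Process Appl 127:2482–2507

Löhndorf N, Shapiro A (2019) Modeling time-dependent randomness in stochastic dual dynamic programming. Eur J Oper Res 273:650–661

Ma Y, Wu Y, Yang P (2024) On the best approximation by finite Gaussian mixtures. arXiv:2404.08913

Pereira MVF, Pinto LMVG (1991) Multi-stage stochastic optimization applied to energy planning. Math Program 52:359–375

Pflug GC, Pichler A (2012) A distance for multistage stochastic optimization models. SIAM J Optim 22:1–23

Pflug GC, Pichler A (2014) Multistage stochastic optimization. Springer, Cham

Pflug GC, Pichler A (2026) Approximation of multistage stochastic processes. arXiv:2611.35763

Philpott AB, de Matos V, Finardi E (2013) On solving multistage stochastic programs with coherent risk measures. Oper Res 61:957–970

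Pierce JN (1970) Asymptotic quantizing error for unbounded random variables. IEEE Trans Inf Theory 16:81–83

Regev O (2009) On lattices, learning with errors, random linear codes, and cryptography. J ACM 56(6):34

Shapiro A (2011) Analysis of stochastic dual dynamic programming method. Eur J Oper Res 209:63–72

Šmíd M, Kozmík V (2024) Approximation of multistage stochastic programming problems by smoothed quantization. Rev Manag Sci 18:2079–2114

Szegő G (1975) Orthogonal polynomials, 4th edn. American Mathematical Society, Providence

Tauchen G, Hussey R (1991) Quadrature-based methods for obtaining approximate solutions to nonlinear asset pricing models. Econometrica 59:371–396

Tchakaloff V (1957) Formules de cubatures mécaniques à coefficients non négatifs. Bull Sci Math 81:123–134

Villani C (2009) Optimal transport: old and new. Springer, Berlin

Wu Y, Verdú S (2010) The impact of constellation cardinality on Gaussian channel capacity. In: Proceedings of the 48th Allerton Conference on Communication, Control, and Computing
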